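# How large can Rescorla-Wagner weights become?

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the size of the largest fluctuations of the Rescorla-Wagner (RW) algorithm with $N$ binary causes, each having its own learning rate. We prove that the weights obey a bound that is independent of the learning rates and of the training data. The best such bound is doubly exponential in $N$. It is exactly $2^{N-1}$ if at most two causes occur together, and $2^{\Theta(2^N)}$ if at most three do. With equal learning rates it is only $N^{(1/2+o(1))N}$, however many causes occur together. These results give the size of the support of the fixed point distribution. We also show that no uniform bound exists if the learning rates are replaced by a positive definite matrix.

## 1 Introduction

Yuille [1] studied the Rescorla-Wagner algorithm [2] as a Markov chain and calculated the mean and covariance of its fixed point distribution $P^*$. The mean is a least squares solution, which does not depend on the learning rates $\alpha_i$ of the causes [1,3]. The fluctuations do depend on them. We ask how far the fluctuations can carry the weights, and whether a bad choice of rates can make them arbitrarily large.

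Let $M(N,s)$ be the supremum of $|V_i|$ over all training sequences started at zero and all learning rates that do not overshoot, when there are $N$ causes and at most $s$ occur on a trial. Clearly $M(N,1)=1$. We prove that

$$M(N,2)=2^{N-1},\qquad 2^{2^{N-2}}\le M(N,s)\le (3s)^{2^{N+1}}\quad(3\le s\le N). \tag{1}$$

For example, take ten causes, at most three at a time. Equal rates keep every weight below $2\times10^6$, but unequal rates allow weights above $10^{77}$.

For *fixed* rates, boundedness is known. An RW trial is a partial projection onto a hyperplane, in an inner product determined by the rates. Successive projections onto finitely many hyperplanes stay bounded, by results of Aharoni, Duchet and Wajnryb [4] and Meshulam [5]. Related results are the perceptron cycling theorem [6], its quantitative versions [7], and the path length bounds of Güntürk and Thao [8]. Their constants depend on the angles between the hyperplanes, which can tend to zero as the rates separate. Stewart [9] and Todd [10] proved a bound that is uniform over diagonal inner products, but for a *single* projection. Our upper bound has this uniformity for arbitrary sequences of projections. To our knowledge, even the finiteness of $M(N,s)$ is new.

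Section (2) relates $M(N,s)$ to $P^*$. Section (3) constructs training sequences that give the lower bounds in (1), and Section (4) proves the upper bounds. Section (5) treats real-valued causes and shows which assumptions cannot be dropped.

## 2 Causal Learning and the Fixed Point Distribution

A *trial* consists of an outcome $E\in\{0,1\}$ and a *pattern* $C\in\{0,1\}^N$ with at most $s$ ones. The basic RW algorithm, equation (7) of [1] with $N$ causes, is

$$V_i'=V_i+\alpha_iC_i(E-C\cdot V). \tag{2}$$

We start from $V^0=0$ and order the causes so that $\alpha_1\ge\dots\ge\alpha_N>0$. We assume that $g_C=\sum_i\alpha_iC_i<1$ for every pattern. Then a trial does not change the sign of the prediction error, because

$$E-C\cdot V'=(1-g_C)(E-C\cdot V). \tag{3}$$

We use the inner product

$$\langle V,y\rangle=\sum_i w_iV_iy_i,\qquad w_i=\alpha_N/\alpha_i,$$

and write $\|\cdot\|$ for its norm. Thus $w_1\le\dots\le w_N=1$.

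For given rates, let $\mathcal R$ be the closure of the set of weight vectors produced by finite training sequences. Then $M(N,s)$ is the supremum of $|V_i|$ over all rates, all $V\in\mathcal R$ and all $i$.

**Theorem 1.** *Let the trials be i.i.d., and suppose the patterns of positive probability span $\mathbb R^N$. Then the weights converge in law to a unique fixed point distribution $P^*$. Its mean does not depend on the rates, and its support lies in $\mathcal R$. If every trial has positive probability, the support equals $\mathcal R$.*

Proof. This is standard. Run two copies of (2) on the same trials. Their difference $\delta$ satisfies

$$\|\delta'\|^2=\|\delta\|^2-\alpha_N(2-g_C)(C\cdot\delta)^2 .$$

Since the patterns span, the chain is a strict contraction in the quadratic Wasserstein metric. This gives existence, uniqueness and convergence. Starting at $0$ shows that the support lies in $\mathcal R$. The mean is the unique solution of $\mathbb E[C(E-C\cdot V)]=0$, which does not involve the rates.

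The support is closed, and each trial of positive probability maps it into itself. Repeatedly presenting each cause alone with $E=0$ drives any point to $0$. So, under the last hypothesis, the support contains $0$ and hence $\mathcal R$. ∎

The large weights constructed below therefore occur with positive probability under i.i.d. sampling.

## 3 How Large Can the Weights Become?

### 3.1 Two causes

Suppose $\alpha_1\gg\alpha_2$. Alternate cause 1 alone, with $E=1$, and both causes together, with $E=0$. The weights approach $(1,-1)$. Now repeatedly present both causes with $E=1$. The slow weight hardly moves, so $V_1$ ends up close to $2$.

With more causes, a fast weight can be used to impose an equation on slower weights. It can then be erased and used again.

### 3.2 Training an equation

In this section $\alpha_j=\eta^j$ for $j\le N$, and $\eta\to0$. Add a coordinate $V_{N+1}$ with $\alpha_{N+1}=0$, and write a trial as $A=(C,E)$. Then (2) is the linear map

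$$V\mapsto V-\operatorname{diag}(\alpha)\,A\,(A\cdot V)$$

of $\mathbb R^{N+1}$, applied to vectors with $V_{N+1}=-1$. Let $\mathcal S_\eta$ be the closure of the semigroup generated by these maps. It contains the map that erases $V_k$, which is the limit of presenting cause $k$ alone with $E=0$.

The *lead* of a linear form $A\cdot V$ is the least $k$ with $A_k\ne0$. Let $X_k$ be the subspace $V_1=\dots=V_{k-1}=0$, and let $D_k=\operatorname{diag}(\alpha_j/\alpha_k)_{j\ge k}$. We call a form with lead $k\le N$ *trainable* if there are maps $T_A\in\mathcal S_\eta$ that preserve $X_k$ and satisfy

$$T_A|_{X_k}=I-D_k\left(\frac{AA^T}{A_k^2}+o(1)\right)\qquad\text{as }\eta\to0. \tag{4}$$

Rescaling $A$ does not affect this property. In the limit, $T_A$ solves the equation $A\cdot V=0$ by changing $V_k$ alone.

Every trial with $C\neq0$ is trainable. Repeating it gives $I-D_kAA^T/(A^TD_kA)$ on $X_k$, and $A^TD_kA\to A_k^2$.

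**Theorem 2.** *Let $A$ and $B$ be trainable with lead $k<N$, and with $A_k=B_k=1$. If $F=A-B$ has lead $k+1$, then $F$ is trainable.*

Proof. Write points of $X_k$ as $(v,u)$ with $v=V_k$. Write $A=(1,a)$ and $B=(1,b)$, and identify $F$ with $a-b$. By (4), $T_A$ acts by

$$v'=-a\cdot u+o(1),\qquad u'=u-\eta D_{k+1}\big[a\,(v+a\cdot u)+o(1)\big], \tag{5}$$

where the errors are linear in $(v,u)$ with coefficients tending to zero. The same holds for $T_B$, with $b$ in place of $a$.

Fix $L>0$. Start at $(0,u)$, where $u$ has Euclidean length $|u|=1$. Apply $T_B$ once. Then perform $n=\lfloor L/\eta\rfloor$ rounds, each consisting of $T_A$ followed by $T_B$.

By (5) and induction, $|v|=O(|u|)$ throughout, and each map multiplies $|u|$ by $1+O(\eta)$. So all states are bounded in terms of $L$, and the errors below are uniform over the rounds.

Before each $T_A$ we have $v=-b\cdot u+o(1)$. Before the following $T_B$ we have $v=-a\cdot u+o(1)$. Adding the two increments in (5), the state $u_t$ after $t$ rounds satisfies

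$$u_{t+1}=u_t-\eta D_{k+1}\big[F\,(F\cdot u_t)+o(1)\big]. \tag{6}$$

Put $f=F_{k+1}^2$. Since $F^TD_{k+1}F\to f$, equation (6) gives

$$F\cdot u_t=(1-\eta f)^t\,F\cdot u+o(1),\qquad t\le n.$$

The initial $T_B$ changes $u$ only by $D_{k+1}O(\eta)$. Summing (6) therefore gives

$$u_n=u-D_{k+1}\left[(1-e^{-Lf})\frac{FF^T}{f}+o(1)\right]u .$$

Finally erase $V_k$, so that the whole map preserves $X_{k+1}$. Letting $L\to\infty$ sufficiently slowly as $\eta\to0$ gives (4) for $F$. ∎

### 3.3 Doubling and squaring

**Theorem 3.** *We have $M(N,2)\ge2^{N-1}$ for $N\ge2$, and $M(N,3)\ge2^{2^{N-2}}$ for $N\ge3$.*

Proof. Suppose we have trainable equations with leads $N,N-1,\dots,1$. Apply their maps in that order, starting from zero weights. The state lies in $X_k$ when the equation with lead $k$ is used. As $\eta\to0$, the final weights tend to the solution of this triangular system. So it suffices to find systems with large solutions.

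*Two causes per trial.* We write multiples of $V_{N+1}=-1$ as constants. The equations $V_1=E$ and $V_1+V_l=E$ are trials. By Theorem 2, their differences $V_2=\pm1$ and $V_2-V_l=\pm1$, for $2<l\le N$, are trainable.

Suppose that $k<N$, and that $V_k=\pm r$ and $V_k-V_l=\pm r$ are trainable for $k<l\le N$. Subtracting $V_k-V_{k+1}=\mp r$ gives the same statement for $k+1$, with $2r$ in place of $r$. So the statement holds with $r=2^{k-2}$ for $2\le k\le N$. Now use the system

$$V_N=-2^{N-2},\qquad V_k=V_{k+1}-2^{k-2}\quad(2\le k<N),\qquad V_1=1-V_2 .$$

Its solution has $V_1=2^{N-1}$.

*Three causes per trial.* Let $l,m$ be distinct indices in $\{3,\dots,N+1\}$. By Theorem 2, the following differences of trials are trainable:

$$(V_1+V_2)-(V_1+V_l)=V_2-V_l,$$
$$(V_1+V_2+V_l)-(V_1+V_m)=V_2+V_l-V_m .$$

Their difference $2V_l-V_m$ is therefore trainable whenever $l=3$ or $m=3$. This is the case $k=3$ of the claim that, with $c_k=2^{2^{k-3}}$,

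$$V_k-c_kV_l\ \text{ and }\ V_k-c_k^{-1}V_l\ \text{ are trainable for }k<l\le N+1. \tag{7}$$

Assume (7) for some $k<N$. Let $l>k+1$, and let $c$ be either $c_k$ or $c_k^{-1}$. Then

$$(V_k-cV_l)-(V_k-c^{-1}V_{k+1})=c^{-1}(V_{k+1}-c^2V_l)$$

is trainable, which proves (7) for $k+1$. Now use the system

$$V_k=c_kV_{k+1}\quad(3\le k\le N),\qquad V_2=V_3,\qquad V_1+V_2+V_3=0 .$$

Its solution has $V_3=-2^{2^{N-2}-1}$ and $V_1=2^{2^{N-2}}$. ∎

Both constructions have relatives elsewhere. Squaring a number by using one auxiliary relation twice is familiar from lower bounds for decision procedures and quantifier elimination [11,12]. Doubling is familiar from charge pumps [13]: equation (2) describes capacitors of capacitance $1/\alpha_i$ connected in series to a source $E$.

## 4 Bounds for Rescorla-Wagner

We now bound the weights. The energy $\|V\|^2$ can increase on a trial, so we modify it in a way that resembles hard thresholding. The vector $V$ is rounded to a nearby subspace, and each subspace carries a reward. In Theorems 4–6 we allow any outcomes $E\in[-1,1]$.

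Consider a finite family of pairs $(Y,r)$, where $Y\subseteq\mathbb R^N$ is a linear subspace and $r\ge0$ is its reward. We require that $Y=\mathbb R^N$ occurs. A *rounding* of $V$ is a choice of a pair $(Y,r)$ and a point $y\in Y$ that minimizes the *cost* $\|V-y\|^2-r$. In particular, $y$ is the orthogonal projection of $V$ onto $Y$.

**Theorem 4.** *Suppose that, for every $V$, every rounding $y$ of $V$ and every pattern $C$,*

$$C\cdot y=0\qquad\text{or}\qquad|C\cdot y|>1+|C\cdot(V-y)|. \tag{8}$$

*Then every training sequence satisfies $\|V^t\|^2\le\max r$ for all $t$.*

Proof. Define

$$G(V)=\max_{(Y,r),\;y\in Y}\big\{2\langle V,y\rangle-\|y\|^2+r\big\}.$$

The maximizers are the roundings of $V$. Also $G(V)\ge\|V\|^2$ and $G(0)=\max r$. So it suffices to show that $G$ never increases.

Let a trial take $V$ to $V'$, and let $y$ be a rounding of $V'$. Using the same $y$ in $G(V)$ gives

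$$G(V')-G(V)\le2\langle V'-V,y\rangle=2\alpha_N(E-C\cdot V)(C\cdot y).$$

If $C\cdot y>0$, then (8) gives $C\cdot V'>1\ge E$, so $E-C\cdot V<0$ by (3). The case $C\cdot y<0$ is symmetric. Hence $G(V')\le G(V)$. ∎

We first apply this when the rates are comparable.

**Theorem 5.** *Let $\kappa=\alpha_1/\alpha_N$. Then $|V_i^t|\le\sqrt\kappa\,(6s\kappa)^{N/2}$ for all $i$ and $t$.*

Proof. Measure patterns in the dual inner product $\sum_iC_iC_i'/w_i$. Their lengths are at most $b=\sqrt{s\kappa}$. A list of $k$ independent patterns spans a parallelepiped of volume $\nu$, and $1\le\nu\le b^k$ by the Cauchy–Binet formula and Hadamard's inequality. Associate to the list its common kernel $Y$ and the reward $\rho^2$, where $\rho=(\sqrt6\,b)^k/\nu\ge1$. Include the empty list, with $\rho=1$.

Comparison with the empty list shows that a rounding has $\|V-y\|\le\rho$. If (8) fails, then

$$0<|C\cdot y|\le1+b\rho\le2b\rho.$$

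So $C$ lies at a distance $h\in(0,b]$ from the span of the list. Append $C$ to the list and project $y$ onto the new kernel. The squared distance to $V$ increases by $(C\cdot y)^2/h^2\le4b^2\rho^2/h^2$. The reward increases by $(6b^2-h^2)\rho^2/h^2\ge5b^2\rho^2/h^2$. This contradicts minimality.

Theorem 4 now gives $\|V^t\|\le(\sqrt6\,b)^N$, and the result follows because $w_i\ge1/\kappa$. ∎

For equal rates and $s=N$, this bound is $N^{(1/2+o(1))N}$, and the exponent is sharp. Alon and Vũ [14] proved that there are invertible $N\times N$ zero-one matrices whose inverse has an entry of size $N^{(1/2+o(1))N}$. Take the rows as patterns and the entries of a suitable unit vector as outcomes. Training then converges to the column of the inverse containing that entry.

By Theorem 1, the equal-rate bound $(6s)^{N/2}$ also holds for the *mean* of $P^*$ at all rates. Our main result bounds the whole support at all rates.

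**Theorem 6.** *For all learning rates and all training sequences, $|V_i^t|\le(3s)^{2^{N+1}}$ for all $i$ and $t$.*

Proof. We construct a family satisfying (8), use it to bound the slowest weight, and then apply induction.

*Step 1: the subspaces and rewards.* Let $\mathcal A_1$ be the set of patterns. Eliminate the causes in order, as in Fourier–Motzkin elimination:

$$\mathcal A_{k+1}=\{A\in\mathcal A_k:A_k=0\}\ \cup\ \{A_kB-B_kA:\ A,B\in\mathcal A_k\}. \tag{9}$$

Each $\mathcal A_k$ is a finite set of integer vectors supported on $\{k,\dots,N\}$. By induction, their entries have modulus at most $\frac12\,2^{2^{k-1}}$. Put $U_k=(3s)^{2^{k-1}}$. Then these entries are at most $U_k/2$ in modulus, and

$$U_k=3s\prod_{j<k}U_j. \tag{10}$$

A *system* consists of a set $I\subseteq\{1,\dots,N\}$ and, for each $k\in I$, a vector $A^k\in\mathcal A_k$ with $q_k=|A^k_k|>0$. Its subspace $Y$ is the common kernel of the $A^k$. Its reward is

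$$r=\sum_{k\in I}w_kd_k^2,\qquad\text{where}\quad d_k=\prod_{j\in I,\ j\ge k}\frac{U_j}{q_j}\quad(1\le k\le N). \tag{11}$$

The empty system gives $Y=\mathbb R^N$. Every factor in (11) is at least $2$, so

$$d_1\ge1,\qquad\sum_{k\in I}d_k^2\le\tfrac43d_1^2. \tag{12}$$

*Step 2: rounding moves each coordinate by $O(d_1)$.* Fix a rounding $y$ of $V$ and its system. For a given $i$, delete the $A^k$ with $k\le i$, and replace $y_i$ by $V_i$. The remaining equations still hold, and their terms in the reward are unchanged. By minimality and the ordering of the $w_k$,

$$w_i(V_i-y_i)^2\le\sum_{k\in I,\ k\le i}w_kd_k^2\le\tfrac43w_id_1^2 .$$

Hence $|V_i-y_i|\le\frac65d_1$ for every $i$.

Suppose now that (8) fails for a pattern $C$. Then

$$0<|C\cdot y|\le1+\tfrac65sd_1\le\tfrac{11}5sd_1. \tag{13}$$

*Step 3: a new equation.* Start with $F=C$ and, for $j=1,2,\dots$, proceed as follows.

- If $j\in I$, replace $F$ by $A^j_jF-F_jA^j$.
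- If $j\notin I$ and $F_j=0$, leave $F$ unchanged.
- If $j\notin I$ and $F_j\ne0$, stop.

At the start of stage $j$ we have $F\in\mathcal A_j$. Each replacement multiplies $|F\cdot y|$ by $q_j$, so $F$ never becomes zero. The procedure must therefore stop at some $k\le N$, with $k\notin I$. By (13), (11) and (10),

$$|F\cdot y|\le\tfrac{11}5s\,d_1\prod_{j\in I,\,j<k}q_j=\tfrac{11}5s\,d_k\prod_{j\in I,\,j<k}U_j\le\tfrac34d_kU_k. \tag{14}$$

Enlarge the system by setting $A^k=F$, and let $J=\{j\in I:j<k\}\cup\{k\}$. For $j\in J$, the new value of $d_j$ is

$$d_j'=d_jU_k/|F_k|\ge2d_j.$$

The $d_j$ with $j>k$ are unchanged. So the reward increases by at least

$$\tfrac34\sum_{j\in J}w_j(d_j')^2. \tag{15}$$

*Step 4: the new equation lowers the cost.* Define a vector $z$ supported on $J$ as follows. Set $z_k=1$. For the other $j\in J$, in decreasing order, choose $z_j$ so that $A^j\cdot z=0$. Then $z\in Y$ and $F\cdot z=F_k$.

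Let $\sigma_j=\sum_{i\ge j}|z_i|$. For $j\in J$ with $j<k$, the bound on the entries of $A^j$ gives

$$\sigma_j\le\Big(1+\frac{U_j}{2q_j}\Big)\sigma_{j+1}\le\frac{U_j}{q_j}\sigma_{j+1}.$$

Since $\sigma_k=1$, it follows that $|z_j|\le d_j/d_k$ for all $j\in J$.

The point $y'=y-(F\cdot y/F_k)\,z$ satisfies the enlarged system. By (14), $|y_j'-y_j|\le\frac34d_j'$ for $j\in J$, and the other coordinates are unchanged. Since $y'-y\in Y$ and $V-y$ is orthogonal to $Y$,

$$\|V-y'\|^2-\|V-y\|^2=\|y'-y\|^2\le\tfrac9{16}\sum_{j\in J}w_j(d_j')^2 .$$

This is smaller than (15), which contradicts minimality. So (8) holds.

*Step 5: induction on the causes.* The $q_k$ are positive integers, so $d_1\le\prod_kU_k=(3s)^{2^N-1}$. By Theorem 4 and (12),

$$1+|V_N^t|\le1+\|V^t\|\le1+\tfrac65(3s)^{2^N-1}\le(3s)^{2^N}.$$

The first $N-1$ weights obey (2) with outcomes $E-C_NV_N^t$, which have modulus at most $(3s)^{2^N}$. Divide these weights and outcomes by $(3s)^{2^N}$ and repeat the argument. By induction, every weight has modulus at most

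$$\prod_{k=1}^N(3s)^{2^k}<(3s)^{2^{N+1}}. \qquad ∎$$

Theorems 3 and 6 show that $\log_2\log_2M(N,3)$ lies between $N-2$ and $N+3$. For unrestricted patterns they give $\log_2\log_2M(N,N)=N+O(\log\log N)$.

For two causes per trial, a different function gives the exact answer. We return to outcomes in $\{0,1\}$.

**Theorem 7.** *For $N\ge2$, $M(N,2)=2^{N-1}$.*

Proof. By Theorem 3, only the upper bound is needed. Write $w(S)=\sum_{i\in S}w_i$, and let $0=t_0<\dots<t_m$ be the distinct values of $w(S)$. Thus $m\le2^N-1$. Let $\phi$ be the concave function with $\phi(0)=0$ and slope $\frac34+\frac12(m-j)$ on $[t_{j-1},t_j]$. Define

$$H(V)=\max_{S\subseteq\{1,\dots,N\}}\Big\{\sum_{i\in S}w_i\,|V_i-\tfrac14|-\phi(w(S))\Big\}.$$

Then $H(0)=0$. We show that $H$ never increases.

Let a trial take $V$ to $V'$, let $S$ attain the maximum at $V'$, and put $x_i=|V_i'-\frac14|$. Deleting an index $i$ from $S$ cannot increase the expression, so $x_i$ is at least the left slope of $\phi$ at $w(S)$. Likewise, for $j\notin S$, $x_j$ is at most the right slope there. Hence

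$$x_i\ge\tfrac34\quad(i\in S),\qquad x_i\ge x_j+\tfrac12\quad(i\in S,\ j\notin S). \tag{16}$$

Let $y_i$ be the sign of $V_i'-\frac14$ for $i\in S$, and let $y_i=0$ otherwise. Then

$$H(V')-H(V)\le\langle V'-V,y\rangle=\alpha_N(E-C\cdot V)(C\cdot y).$$

Suppose $C\cdot y>0$. There are two possibilities.

- Every cause in $C$ has $y_i=1$. Then each has $V_i'\ge1$.
- $C$ consists of a cause $i$ with $y_i=1$ and a cause $j\notin S$. Then $C\cdot V'\ge\frac12+x_i-x_j\ge1$.

In both cases $C\cdot V'\ge E$. In the same way, (16) shows that $C\cdot y<0$ implies $C\cdot V'\le0\le E$. By (3), $H(V')\le H(V)$.

So $H(V^t)\le0$ for all $t$. Taking $S=\{i\}$ bounds $|V_i^t-\frac14|$ by the initial slope of $\phi$, which is at most $2^{N-1}-\frac14$. ∎

## 5 Generalization

The upper bounds still hold if the update (2) is multiplied on each trial by an arbitrary factor $\beta_t\in[0,1]$ common to all causes. The proofs use only the direction of the update and the fact that the error keeps its sign. This covers the outcome-dependent factor in [2] and the damping coefficients suggested in [1].

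The causes may also be real-valued. Let the patterns form any finite subset of $[-1,1]^N$, and take $s=N$. Steps 1–4 of Theorem 6 do not use integrality. Step 5 needs only a positive lower bound for the $q_k$. This exists because the sets (9) are finite and there are finitely many orderings of the causes. So *for any finite set of patterns and bounded outcomes, the weights obey a bound that is independent of the learning rates and of the training sequence*, provided $\sum_i\alpha_iC_i^2<1$ for every pattern.

Two other generalizations fail, already with three binary causes.

First, the ratios of the rates must be constant. If they can change between trials, then in the limit any chosen cause on a trial can absorb the whole error. Start with $V_2=V_3=x$ and use outcome $0$. The pattern $\{1,2,3\}$ sets $V_1=-2x$. The patterns $\{1,2\}$ and $\{1,3\}$ then set $V_2=V_3=2x$, and this can be repeated indefinitely.

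Second, the rates must form a diagonal matrix. Consider $\Delta V=\Lambda C(E-C\cdot V)$ with $\Lambda$ symmetric and positive definite. This is a generalized linear RW algorithm in the sense of [1], and it has the same mean fixed point as (2). For $\theta>0$, let $\Lambda$ be a small multiple of the inverse of the matrix of

$$Q(V)=V_1^2+(V_2/\theta-V_1)^2+V_3^2/\theta^2 .$$

Alternating two trials converges to the $Q$-orthogonal projection onto the intersection of their planes. The trials $V_1=0$ and $V_1+V_2=1$ conserve $V_3$, and so lead to a point $(0,1,v)$. The trials $V_1+V_3=1$ and $V_1+V_2+V_3=0$ conserve $-2V_1+V_2/\theta+V_3/\theta^2$. They therefore take $(0,1,v)$ to $(1-v',-1,v')$, where

$$v'=\frac{v+2\theta+2\theta^2}{1+2\theta^2}.$$

Repeating the two phases drives $V_3$ to $1+1/\theta$, which is unbounded as $\theta\to0$. The proof of Theorem 6 breaks down at Step 2, where one coordinate is changed independently of the others.

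## 6 Conclusion

This paper showed that the fluctuations of the RW algorithm are bounded uniformly over all learning rates that do not overshoot. The largest possible weight is $2^{N-1}$ with two causes per trial, and doubly exponential in $N$ with three or more. The mean of $P^*$ is far smaller and does not depend on the rates.

The largest weights require extreme conditions. By Theorem 5, doubly exponential weights need a doubly exponential ratio of learning rates. We have not determined the constant in $M(N,3)=2^{\Theta(2^N)}$, or whether the base $3s$ in Theorem 6 can be replaced by an absolute constant.
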